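# Critical Points of Residual Ensembles: A Short Proof & the Role of Mean Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

In the spin glass model of deep learning, a Residual Network is a mixture of interactions of orders up to its depth $p$, and a conventional network is the pure interaction of order $p$. Littwin and Wolf state that the pure model uniquely maximizes the growth rate of the mean number of critical points of fixed index. We prove this in a few lines from the complexity formula that they also start from: the rate is an increasing function of one weighted mean of the depths. This avoids an incorrect step in the original argument. We then show that the complexity formula, which rests on large deviations of random matrices, is not needed. The Kac–Rice formula and two uses of convexity give the theorem, together with a comparison valid at every finite size and for every index.

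## 1 Introduction

A Residual Network (ResNet; He et al., 2015) lets its signal bypass layers, so its output is a sum over paths of many lengths. Veit et al. (2016) read this sum as an ensemble of networks of different depths.

Choromanska et al. (2015) modeled the loss of a conventional network by a pure spherical spin glass, whose critical points had been counted by Auffinger et al. (2013). Littwin & Wolf (2016) extended the model to ResNets and obtained the mixed spin glasses of Auffinger & Ben Arous (2013). Their main theorem on the loss surface (their Thm. 5) says that every other mixture of depth at most $p$ has a smaller complexity than the pure model of depth $p$. The only earlier proof of this statement that we know is theirs. It optimizes the two terms of the complexity formula separately, and one of the two optima is evaluated incorrectly.

We keep the two terms together. They depend on a single mean depth, and one derivative shows that their difference increases with it. The dependence on a single parameter is known: Fyodorov (2013, Eq. 40) uses an equivalent one.

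A reader may suspect that the difficulty now sits in the complexity formula. We therefore also prove the theorem without it, using no eigenvalue density, no large deviation principle and no variational problem. The tool is the absolute determinant restricted to matrices of a given index. Its convexity properties are due to Šverák (1992), in the calculus of variations, and we prove the elementary one that we need. We are not aware of an earlier use of it for comparing numbers of critical points.

## 2 A recap of Littwin & Wolf (2016)

We recall only the spin glass model. Its link to networks involves modeling assumptions that play no part in the theorem. Appendix A lists our notation.

Fix $p\ge2$. A *mixture* is a vector $\epsilon=(\epsilon_2,\dots,\epsilon_p)$ with $\epsilon_r\ge0$ and $\sum_r\epsilon_r^2=1$. Its hamiltonian, on the sphere $\|w\|^2=\Lambda$ in $\mathbb R^\Lambda$, is

$$\mathcal H_{\epsilon,\Lambda}(w)=-\sum_{r=2}^p\frac{\epsilon_r}{\Lambda^{(r-1)/2}}\sum_{i_1,\dots,i_r=1}^{\Lambda}J^r_{i_1\dots i_r}w_{i_1}\cdots w_{i_r},\tag{1}$$

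where the $J$'s are independent standard Gaussians. A conventional network corresponds to $\epsilon^*=(0,\dots,0,1)$.

**Definition 1.** The index of a symmetric matrix is its number of negative eigenvalues. Let $\mathrm{Crt}_{\Lambda,k}(\epsilon)$ count the critical points of $\mathcal H_{\epsilon,\Lambda}$ on the sphere whose Hessian has index $k$. The complexity is

$$\theta_k(\mathbb R,\epsilon)=\lim_{\Lambda\to\infty}\frac1\Lambda\log\mathbb E\,\mathrm{Crt}_{\Lambda,k}(\epsilon).$$

Put $v'=\sum_r\epsilon_r^2\,r$ and $v''=\sum_r\epsilon_r^2\,r(r-1)$. Littwin and Wolf start from the following result of Auffinger & Ben Arous (2013, Corollary 1.1 and Eq. 1.15). For every fixed $k\ge0$,

$$\theta_k(\mathbb R,\epsilon)=\frac12\log\frac{v''}{v'}-\frac{v''-v'}{v''+v'}.\tag{2}$$

They write both fractions as ratios of quadratic forms in $\epsilon$, and bound $\theta_k$ by the maximum of the first term minus the minimum of the second. That minimum is $\min_{2\le r\le p}(1-2/r)$. The arXiv version evaluates it as $1-2/p$, but it equals $0$. The argument thus yields only $\theta_k\le\frac12\log(p-1)$, a bound that no mixture attains when $p\ge3$.

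## 3 The mean depth of an ensemble

**Definition 2.** The mean depth $\tau$ of a mixture and the function $f$ are

$$\tau(\epsilon)=\frac{v''}{v'}=\sum_{r=2}^p\frac{r\epsilon_r^2}{v'}\,(r-1),\qquad f(t)=\frac12\log t-\frac{t-1}{t+1}.\tag{3}$$

Here $r-1$ is the number of layers that a path of length $r$ uses beyond the first.

**Theorem 1** (Littwin & Wolf, 2016, Thm. 5). *For every $k\ge0$ and $p\ge2$, the pure mixture $\epsilon^*$ is the unique maximizer of $\theta_k(\mathbb R,\epsilon)$ among all mixtures.*

*The proofs are collected in Appendix B.*

The proof shows that $\tau$ orders all mixtures by complexity. For example, the ResNet mixtures have $\epsilon_r\propto\binom{p-1}{r-1}\beta^r$, where $\beta>0$ is proportional to the scale of the weights. For these, $d\tau/d\log\beta$ is twice the variance of $r$ under the weights in Eq. 3. The complexity therefore increases strictly with $\beta$ when $p\ge3$, which is the trend plotted in Fig. 1(f) of Littwin & Wolf (2016).

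## 4 The loss surface without the complexity formula

A reader who grants Eq. 2, as the original proof does, needs nothing from this section. Its purpose is to remove that input.

Let $n=\Lambda-1\ge1$ and $0\le k\le n$. For a symmetric $n\times n$ matrix $A$, set

$$F(A)=|\det A|\;\mathbb 1\{A\text{ has index }k\}.$$

Let $G$ be a symmetric $n\times n$ matrix whose entries $G_{ij}$, $i\le j$, are independent centered Gaussians of variance $1+\delta_{ij}$. Let $Z$ be an independent standard Gaussian, and define

$$K(t)=\mathbb E\,F\big(\sqrt t\,G+\sqrt{t+1}\,ZI\big),\qquad t>0.\tag{4}$$

The first lemma is the standard Kac–Rice computation. It is also the first step of Auffinger & Ben Arous (2013) and of Fyodorov (2013).

**Lemma 1.** *$\mathbb E\,\mathrm{Crt}_{\Lambda,k}(\epsilon)=c_n\,K(\tau(\epsilon))$, where $c_n>0$ depends only on $n$.*

Those works go on to evaluate $K$ by random matrix theory. We only need to compare its values. Increasing $t$ amounts to adding many small rank one matrices with random signs, and such a step cannot decrease $F$ on average.

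**Lemma 2.** *$K$ is nondecreasing.*

Up to explicit factors, $K$ is also a Laplace transform. Convexity of the logarithm of that transform turns the inequality $K'(1)\ge0$ into an exponential gap.

**Theorem 2.** *Let $\Lambda\ge2$ and $0\le k<\Lambda$. If the mixtures $\epsilon,\tilde\epsilon$ have mean depths $t_1\le t_2$ respectively, then*

$$\log\frac{\mathbb E\,\mathrm{Crt}_{\Lambda,k}(\tilde\epsilon)}{\mathbb E\,\mathrm{Crt}_{\Lambda,k}(\epsilon)}\ \ge\ \max\Big\{0,\ (\Lambda-1)\big(f(t_2)-f(t_1)\big)-\tfrac12\Big\}.\tag{5}$$

Taking $\tilde\epsilon=\epsilon^*$, dividing by $\Lambda$ and passing to the limits of Definition 1 gives

$$\theta_k(\mathbb R,\epsilon^*)-\theta_k(\mathbb R,\epsilon)\ \ge\ f(p-1)-f(\tau(\epsilon)).\tag{6}$$

This is the only consequence of Eq. 2 that the proof of Thm. 1 uses. Eq. 2 shows that equality holds in Eq. 6, so for fixed $k$ the exponent in Thm. 2 is sharp.

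## 5 Conclusion

In the spin glass model, one mean depth orders ensembles by their expected numbers of critical points, and the conventional network alone has the largest mean depth. Given the complexity formula, this takes one derivative. Without the formula it follows from convexity, and the ordering then holds at every finite size and for every index.

## A Summary of notations

| Symbol | Description |
|---|---|
| $p$ | Largest interaction order (network depth) |
| $\Lambda$, $n$ | Number of spins, and the sphere's dimension $n=\Lambda-1$ |
| $\epsilon$, $\epsilon^*$ | A mixture, and the pure mixture of order $p$ |
| $v'$, $v''$ | First two derivatives at $1$ of $v(q)=\sum_r\epsilon_r^2q^r$ |
| $\mathrm{Crt}_{\Lambda,k}$, $\theta_k$ | Number of critical points of index $k$, and the growth rate of its mean |
| $\tau$, $f$ | Mean depth, and the function in Eq. 3 |
| $F$, $K$ | Absolute determinant restricted to index $k$, and its mean in Eq. 4 |

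## B Proofs

**Proof of Thm. 1.** The weights $r\epsilon_r^2/v'$ in Eq. 3 are nonnegative and sum to one. Hence $1\le\tau(\epsilon)\le p-1$, and $\tau(\epsilon)=p-1$ exactly when $\epsilon=\epsilon^*$. Moreover,

$$f'(t)=\frac1{2t}-\frac2{(t+1)^2}=\frac{(t-1)^2}{2t(t+1)^2}>0\qquad(t>1).$$

So for $\epsilon\ne\epsilon^*$, either Eq. 2 or Eq. 6 gives

$$\theta_k(\mathbb R,\epsilon^*)-\theta_k(\mathbb R,\epsilon)\ge f(p-1)-f(\tau(\epsilon))>0.\qquad\square$$

The remaining proofs belong to Sec. 4 and do not use Eq. 2.

**Proof of Lemma 1.** We use the Kac–Rice formula (Adler & Taylor, 2007, Chapters 11–12; see also Auffinger et al., 2013, Lemma 3.1). Let $h$ be a smooth Gaussian field on the unit sphere $S^n$ whose gradient and Hessian are jointly nondegenerate at each point. Then its mean number of critical points of index $k$ is

$$\int_{S^n}\varphi_x(0)\;\mathbb E\big[F(\nabla^2h(x))\mid\nabla h(x)=0\big]\,dx,$$

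where $\varphi_x$ is the density of $\nabla h(x)$.

Take $h(x)=\Lambda^{-1/2}\mathcal H_{\epsilon,\Lambda}(\sqrt\Lambda\,x)$, which has covariance $v(x\cdot y)$. By rotation invariance it suffices to work at $u=0$ in the chart $u\mapsto(u,\sqrt{1-|u|^2})$. There the covariance is

$$v\Big(u\cdot z+\sqrt{1-|u|^2}\sqrt{1-|z|^2}\Big).$$

Its Taylor terms of bidegrees $(1,1)$, $(1,2)$ and $(2,2)$ in $(u,z)$ are, respectively,

$$v'\,u\cdot z,\qquad 0,\qquad\tfrac14\big[2v''(u\cdot z)^2+(v''+v')|u|^2|z|^2\big].$$

Since $\mathbb E[(u^\top Gu)(z^\top Gz)]=2(u\cdot z)^2$, the Hessian is distributed as $\sqrt{v''}\,G+\sqrt{v''+v'}\,ZI$. The gradient is independent of it and has covariance $v'I$. The pair is therefore nondegenerate. As $F(sA)=s^nF(A)$ for $s>0$, the integrand equals $(2\pi v')^{-n/2}(v')^{n/2}K(\tau)$. The lemma follows with $c_n=(2\pi)^{-n/2}\,\mathrm{vol}(S^n)$. $\square$

**Proof of Lemma 2.** We first show that for symmetric $A$ and $R$ with $\operatorname{rank}R\le1$,

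$$F(A)\le\tfrac12F(A+R)+\tfrac12F(A-R).\tag{7}$$

We may assume $F(A)>0$. The function $\ell(x)=(-1)^k\det(A+xR)$ is affine, and $\ell(0)=F(A)$. On the interval where $\ell>0$, no eigenvalue vanishes, so the index remains $k$ and $F(A+xR)=\ell(x)$. Elsewhere $F(A+xR)\ge0\ge\ell(x)$. Averaging over $x=\pm1$ gives Eq. 7.

Let $S_m=m^{-1/2}\sum_{j=1}^m\sigma_jg_jg_j^\top$, where the $\sigma_j$ are uniform signs and the $g_j$ are standard Gaussian vectors, all independent. Applying Eq. 7 to one sign at a time gives $F(A)\le\mathbb E\,F(A+sS_m)$ for $s\ge0$. For a standard Gaussian vector $g$,

$$\mathbb E[(g\cdot u)^2(g\cdot z)^2]=2(u\cdot z)^2+|u|^2|z|^2,$$

so by the central limit theorem $S_m$ converges in law to $M=G+ZI$.

The function $F$ is continuous, because the index is locally constant wherever $\det\ne0$. Also $F(X)\le\|X\|^n$. The moments $\mathbb E\|S_m\|^{2n}$ are bounded in $m$, since each entry of $S_m$ is a normalized sum of centered i.i.d. variables with all moments finite. By uniform integrability,

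$$F(A)\le\mathbb E\,F(A+sM).\tag{8}$$

Finally, let $Z'$ and $M'$ be copies of $Z$ and $M$, with $Z',M,M'$ independent. Then $K(t)=\mathbb E\,F(A_t)$ for $A_t=Z'I+\sqrt t\,M$, and $A_t+sM'$ has the law of $A_{t+s^2}$. Applying Eq. 8 conditionally on $A_t$ gives $K(t)\le K(t+s^2)$. $\square$

**Proof of Thm. 2.** Put $b=t/(t+1)$. By homogeneity, $K(t)=t^{n/2}\,\mathbb E\,F(G+b^{-1/2}ZI)$. Writing out the density of $b^{-1/2}Z$ gives

$$\log K(t)=\frac n2\log t+\frac12\log b+\psi(b),\qquad\psi(b)=\log\int_{\mathbb R}e^{-by^2/2}\,\mathbb E\,F(G+yI)\,\frac{dy}{\sqrt{2\pi}}.\tag{9}$$

The function $y\mapsto\mathbb E\,F(G+yI)$ is positive, since $G$ has full support, and it grows at most polynomially. Hence $\psi$ is finite and smooth for $b>0$. It is convex by Hölder's inequality.

By Lemma 1, the left side of Eq. 5 is $\log(K(t_2)/K(t_1))$, which is nonnegative by Lemma 2. For the other bound, substitute $t=b/(1-b)$ in Eq. 9 and differentiate at $b=\frac12$. Lemma 2 gives

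$$2n+1+\psi'(\tfrac12)\ge0.$$

By convexity, $\psi'(b)\ge-(2n+1)$ for all $b\ge\frac12$. Since $1\le t_1\le t_2$, the corresponding values of $b$ satisfy $\frac12\le b_1\le b_2<1$. Dropping the nonnegative term $\frac12\log(b_2/b_1)$ and using $f(t)=\frac12\log t-2b+1$, we obtain

$$\log\frac{K(t_2)}{K(t_1)}\ge\frac n2\log\frac{t_2}{t_1}-(2n+1)(b_2-b_1)=n\big(f(t_2)-f(t_1)\big)-(b_2-b_1).$$

As $b_2-b_1<\frac12$, Eq. 5 follows. $\square$
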